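\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\IRKA}{\textsf{IRKA}}
\newcommand{\SSS}{\textsf{SSS}}
\newcommand{\Htwo}{\mathcal{H}_2}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}

\title{Symmetry of Stationary $\Htwo$ Models and Nonconvergence of the Two-Sided Iterative Rational Krylov Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

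\begin{document}
\maketitle

\begin{abstract}
For state-space-symmetric (\SSS) systems with one input, the Iterative Rational Krylov Algorithm (\IRKA) converges locally to nondegenerate minimizers of the $\Htwo$ error. We consider several inputs. We prove that every stable minimal stationary point of the $\Htwo$ problem for an \SSS\ system is itself \SSS. Moreover, any stable model can be replaced by an \SSS\ model of no larger order, computed from that model alone, which is at least as close to \emph{every} \SSS\ system. Both results hold for linear and bilinear systems. We then show that the convergence theorem does not extend to two inputs. For each odd $r\ge3$ there is an open set of real linear two-input \SSS\ systems for which two-sided \IRKA\ has no attractive real stable fixed point of order $r$. From almost every real start it fails to converge to a stable model of that order.
\end{abstract}

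\section{Introduction}

Let $H$ be a dynamical system with the state-space description
\begin{equation}\label{sys}
\dot x(t)=Ax(t)+\sum_{k=1}^qN_kx(t)w_k(t)+Bu(t),\qquad y(t)=Cx(t),
\end{equation}
where $A,N_k\in\C^{n\times n}$ and $B,C^*\in\C^{n\times m}$. For $q=0$ the system is linear, and we identify it with $H(s)=C(sI-A)^{-1}B$. For $q>0$ it is bilinear, or stochastic if the $w_k$ are independent white noises. Model reduction seeks a good approximation $G$ of the same form, with matrices $(\hat A,\hat N_k,\hat B,\hat C)$ and state dimension $r<n$.

Matrices carry the inner product $\ip XY=\tr(Y^*X)$. With the pair $(H,G)$ we associate the operator
\[
\cM(X)=-AX-X\hat A^*-\sum_kN_kX\hat N_k^*
\]
and the Sylvester equations
\begin{equation}\label{syl}
\cM(X)=B\hat B^*,\qquad \cM^*(Y)=C^*\hat C .
\end{equation}
For the pair $(H,H)$ the operator is written $\cL$, and the solutions are the Gramians $P,Q$. For $(G,G)$ we write $\hat\cL,\hat P,\hat Q$.

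We use the following standard facts; see \cite{BD,ZL}. A realization is \emph{stable} if the spectrum of $\cL$ lies in the open right half-plane. The inverses of $\cL$ and $\cL^*$ then preserve positive definiteness and semidefiniteness. A stable realization is \emph{minimal} if $P,Q\succ0$, and its dimension is then the \emph{order} of the system. Every stable system has a stable minimal realization that is \emph{balanced}, meaning $P=Q$, and this can be taken real if the system is real. The $\Htwo$ inner product of two stable systems is the $L^2$ inner product of their impulse responses or Volterra kernels. It equals $\ip HG=\tr(CX\hat C^*)$.

The $\Htwo$ problem is to minimize $J(G)=\|H-G\|^2$ over stable models of order at most $r$. Differentiating \eqref{syl} shows that a variation $(\dot A,\dot N_k,\dot B,\dot C)$ of the reduced matrices gives
\begin{equation}\label{var}
\ip H{\dot G}=\tr(Y^*X\dot A^*)+\sum_k\tr(Y^*N_kX\dot N_k^*)+\tr(Y^*B\dot B^*)+\tr(CX\dot C^*).
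\end{equation}
We call $G$ \emph{stationary} if it is stable and minimal and the derivative of $J$ vanishes there. Comparing \eqref{var} with the same formula for $\ip G{\dot G}$ yields the classical optimality conditions.

\begin{thm}[Wilson \cite{Wil}, Zhang and Lam \cite{ZL}]
A stable minimal model $G$ is stationary if and only if
\begin{equation}\label{wilson}
Y^*X=\hat Q\hat P,\qquad Y^*N_kX=\hat Q\hat N_k\hat P,\qquad Y^*B=\hat Q\hat B,\qquad CX=\hat C\hat P .
\end{equation}
In that case \eqref{syl} also gives $Y^*AX=\hat Q\hat A\hat P$.
\end{thm}

For real $H$ and $G$, real variations lead to the same conditions. The usual way to solve them is the algorithm of Gugercin, Antoulas and Beattie \cite{GAB}. We state it in the Sylvester form that also covers bilinear systems \cite{BB12}.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm \IRKA.} Given $H$ and an initial model $G$ of order $r$, repeat:
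\begin{enumerate}
\item Solve \eqref{syl} for $X$ and $Y$.
\item Replace $G$ by the model $T(G)$ with matrices
\[
(Y^*X)^{-1}Y^*AX,\quad (Y^*X)^{-1}Y^*N_kX,\quad (Y^*X)^{-1}Y^*B,\quad CX .
\]
\end{enumerate}
\end{minipage}}
\end{center}

For a linear model with simple poles, $T(G)$ is the bitangential Hermite interpolant of $H$ at the mirrored poles of $G$, along the left and right directions of its residues. For the pair $(T(G),G)$, equations \eqref{syl} are solved by $I$ and $X^*Y$, which leaves the right side of \eqref{var} unchanged. Hence
\begin{equation}\label{orth}
\ip{H-T(G)}{\dot G}=0\quad\text{for all variations }\dot G,
\end{equation}
whenever $G$ and $T(G)$ are stable. By \eqref{wilson} and \eqref{orth}, the stable minimal fixed points of \IRKA\ are exactly the stationary models. Relation \eqref{orth} underlies the description of \IRKA\ as a Riemannian gradient method in \cite{MBDG}.

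Saddle points repel the iteration \cite{KLRV}, and for nonsymmetric systems a minimizer may do so as well \cite{GAB}. Flagg, Beattie and Gugercin \cite{FBG} proved that nondegenerate local minimizers attract when $H$ is a real linear state-space-symmetric system with one input. In that setting the two projection spaces coincide automatically. The real stationary models are also known to be symmetric, from the theory of Markov functions \cite{BW}; see \cite{Kam} for best approximations.

With several inputs, the left and right directions are independent and the two spaces generally differ. Work on this case has imposed symmetry on the reduced model \cite{BB14,BR,SS}. The closest result we know in which symmetry is deduced concerns rank-one local minimizers for Lyapunov equations \cite[Lemma 2.3]{KS}, \cite[Lemma 3.1]{BR}. Two questions remain. Does imposing symmetry discard any stationary models? Does the convergence theorem of \cite{FBG} survive if symmetry is not imposed?

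We answer both in the negative. The first answer holds for all $m$, $q$ and $r$, and comes with a symmetrization of arbitrary stable models that never increases the error. The second holds already for linear systems with two inputs, in every odd order $r\ge3$.

\section{State-Space-Symmetric Systems}

\begin{dfn}
A system is \emph{state-space-symmetric} (\SSS) if it has a stable realization with $A=A^*$, $N_k=N_k^*$ and $C=B^*$. We always use such a realization for $H$, and take it real when $H$ is called real. If $V^*V=I_r$, the \emph{compression} $H_V$ is the system $(V^*AV,V^*N_kV,V^*B,B^*V)$.
\end{dfn}

Linear \SSS\ systems are the finite sums $\sum_iM_i/(s+x_i)$ with $x_i>0$ and $M_i\succeq0$. They describe multiport RC networks and diffusion with collocated inputs and outputs. In the scalar case we need the following fact about the error.

\begin{prop}[{\cite[Lemmas 3.1--3.3]{FBG}}]\label{scalar}
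Let $h$ be a real scalar linear \SSS\ system. Let $g$ be a stationary \SSS\ model of smaller order, with poles $-y_i$. Then $h-g\ge0$ on $(0,\infty)$. Its only zeros there are the $y_i$, and each is exactly double.
\end{prop}

For an \SSS\ system, $\cL$ is self-adjoint and positive definite. Put $\|Z\|_\cL^2=\ip{\cL(Z)}Z$. For real systems, part (a) of the next lemma is due to Benner and Breiten \cite{BB14} and to Breiten and Ringh \cite{BR}.

\begin{lemma}\label{gal}
Let $H$ be \SSS.
\begin{enumerate}
\item[(a)] Every compression is stable, and
\[
J(H_V)\le\|H\|^2-\|H_V\|^2=\min_{Z'}\|P-VZ'V^*\|_\cL^2 .
\]
The minimum is attained at the Gramian of $H_V$.
\item[(b)] $J$ attains its minimum over stable models of order at most $r$, and also over the real ones if $H$ is real. If $H$ is linear of order greater than $r$, the minimizers have order exactly $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
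(a) The operators of the pairs $(H_V,H_V)$ and $(H,H_V)$ are the compressions of $\cL$ to the nested subspaces $\{VZ'V^*\}\subset\{X'V^*\}$. They are therefore positive definite. The maxima of
\[
2\re\ip Z{BB^*}-\|Z\|_\cL^2=\|H\|^2-\|P-Z\|_\cL^2
\]
over these subspaces are $\|H_V\|^2$ and $\ip H{H_V}$, respectively. Thus $\ip H{H_V}\ge\|H_V\|^2$, and the claims follow.

(b) Given $G$, choose $V$ whose range contains that of $X$. Then $V^*X$ solves the first equation in \eqref{syl} for the pair $(H_V,G)$, so $\ip HG=\ip{H_V}G$. It follows that $J(G)\ge\|H\|^2-\|H_V\|^2$. By (a), a compression of largest norm is a minimizer. In the linear case a nonzero error can be reduced by adding a small term $cb^*/(s+y)$ with $y>0$, so a minimizer cannot have order below $r$.
\end{proof}

The next construction makes no reference to $H$.

\begin{dfn}\label{symdef}
Let $G$ be stable, and take a balanced minimal realization with $\hat P=\hat Q=\Sigma$. Split $\hat A=A_s+A_a$ and $\hat N_k=N_{k,s}+N_{k,a}$ into Hermitian and skew-Hermitian parts, and put
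\[
B_s=\tfrac12(\hat B+\hat C^*),\qquad B_a=\tfrac12(\hat B-\hat C^*).
\]
The \emph{symmetrization} $G^\circ$ is the reachable part of $(A_s,N_{k,s},B_s,B_s^*)$. That is, we restrict to the smallest subspace that contains the range of $B_s$ and is invariant under $A_s$ and all $N_{k,s}$. If $B_s=0$, then $G^\circ=0$.
\end{dfn}

\section{The Main Results}

\begin{thm}\label{main1}
Let $m\ge1$ and $q\ge0$ be arbitrary.
\begin{enumerate}
\item[(a)] For every stable $G$, the symmetrization $G^\circ$ is \SSS, has order at most that of $G$, and is real if $G$ is real. For every \SSS\ system $H$,
\[
\|H-G^\circ\|^2\le\|H-G\|^2-\tr(B_a^*\Sigma B_a).
\]
\item[(b)] Let $H$ be \SSS\ and let $G$ be any stationary model, real or complex. In balanced coordinates $X=Y$, the matrix $V=X\Sigma^{-1}$ has orthonormal columns, and $G=H_V$. In particular, every stable minimal fixed point of \IRKA\ is \SSS.
\end{enumerate}
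\end{thm}

Part (a) applies however $G$ was obtained. For example, a stable model fitted to noisy measurements of an RC network can be made passive and reciprocal, with real poles, at no cost in order or in true $\Htwo$ error. No access to the network is needed. By continuity, the inequality also holds for $\Htwo$ limits of \SSS\ systems.

\begin{thm}\label{main2}
Let $q=0$ and $m=2$, let $r\ge3$ be odd, and let $n\ge4r$. Among the real pairs $(A,B)$ with $A=A^T\prec0$, there is a nonempty open set for which $H(s)=B^T(sI-A)^{-1}B$ has the following properties.
\begin{enumerate}
\item[(a)] At every real stable fixed point of order $r$, the Jacobian of the real \IRKA\ iteration has spectral radius greater than one. At every real local minimizer of order $r$, including the global ones, it has an eigenvalue below $-1$.
\item[(b)] The real initial models from which \IRKA\ converges to a stable model of order $r$ form a set of measure zero.
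\end{enumerate}
\end{thm}

Starts with real shifts and equal left and right directions remain symmetric in exact arithmetic. They form a null set, and (b) makes no claim about them. Nor do we treat even $r$. Taken together, the theorems say that equality of the two projection spaces should be enforced: doing so loses no stationary model, and not doing so can destroy convergence.

One lemma is needed for Theorem \ref{main1}, and four more for Theorem \ref{main2}.

\begin{lemma}\label{pos}
\begin{enumerate}
\item[(a)] Let $H$ be stable, and suppose $\hat\cL(\Psi)\succeq0$ for some $\Psi\succ0$. Then the spectrum of $\cM$ lies in the open right half-plane.
\item[(b)] A reachable realization with Hermitian $A$ and $N_k$ is stable if $\cL(\Psi)\succeq BB^*$ for some $\Psi\succ0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\Phi,\Psi\succ0$ and any $\Theta$, expanding the squares verifies the identity
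\begin{align}\label{sos}
2\re\tr\big(\Theta^*\Phi\,\cM(\Theta\Psi)\big)
={}&\tr\big(\Theta^*\cL^*(\Phi)\Theta\Psi\big)+\tr\big(\Theta^*\Phi\Theta\,\hat\cL(\Psi)\big)\\
&+\sum_k\big\|\Phi^{1/2}(N_k\Theta-\Theta\hat N_k)\Psi^{1/2}\big\|_F^2 .\nonumber
\end{align}
If $\Theta\Psi$ is an eigenvector of $\cM$ with eigenvalue $\mu$, the left side is a positive multiple of $\re\mu$.

For (a), choose $\Phi$ with $\cL^*(\Phi)=I$. The right side is then positive.

For (b), take $\cM=\cL=\cL^*$ and $\Phi=\Psi$. This gives $\mu\ge0$. If $\mu=0$, every term on the right vanishes. Hence $\Theta\cL(\Psi)=0$, so $\Theta B=0$, and $\Theta$ commutes with each $N_k$. Then
\[
0=\cL(\Theta\Psi)-\Theta\cL(\Psi)=(\Theta A-A\Theta)\Psi ,
\]
so $\Theta$ commutes with $A$ too. Reachability forces $\Theta=0$, a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main1}]
We use the balanced realization of Definition \ref{symdef}. Averaging the equations $\hat\cL(\Sigma)=\hat B\hat B^*$ and $\hat\cL^*(\Sigma)=\hat C^*\hat C$ gives
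\begin{equation}\label{avg}
-A_s\Sigma-\Sigma A_s-\sum_kN_{k,s}\Sigma N_{k,s}
=B_sB_s^*+B_aB_a^*+\sum_kN_{k,a}\Sigma N_{k,a}^*\succeq B_sB_s^* .
\end{equation}
Since $H$ is \SSS, the self-adjoint and skew-adjoint parts of $\cM$ are
\[
\cS(X)=-AX-XA_s-\sum_kN_kXN_{k,s},\qquad \cK(X)=XA_a+\sum_kN_kXN_{k,a}.
\]
By \eqref{avg} and Lemma \ref{pos}(a), $\cS$ is positive definite. Put $U=\frac12(X+Y)$ and $D=\frac12(X-Y)$. Equations \eqref{syl} become
\begin{equation}\label{UD}
\cS U+\cK D=BB_s^*,\qquad \cS D+\cK U=BB_a^* .
\end{equation}
Passing to the sum and difference of a solution and an adjoint solution is a device from variational principles for non-self-adjoint problems; see \cite{CG}.

(a) Let the columns of $E$ be an orthonormal basis of the reachable subspace in Definition \ref{symdef}. This subspace reduces the Hermitian matrices $A_s$ and $N_{k,s}$. Marking the quantities of $G^\circ$ by a circle, we compress \eqref{avg} to obtain
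\[
\cL^\circ(E^*\Sigma E)\succeq B^\circ (B^\circ)^* .
\]
By Lemma \ref{pos}(b), $G^\circ$ is stable and hence \SSS. The claims about order and reality are clear. The same inequality gives $P^\circ\preceq E^*\Sigma E$. Since $\|G\|^2=\tr(\hat B^*\Sigma\hat B)=\tr(\hat C\Sigma\hat C^*)$, we find
\begin{equation}\label{normdrop}
\|G^\circ\|^2\le\tr(B_s^*\Sigma B_s)=\|G\|^2-\tr(B_a^*\Sigma B_a).
\end{equation}

Next let $X^\circ$ solve the first equation of \eqref{syl} for the pair $(H,G^\circ)$, and put $X_0=X^\circ E^*$. Then $\cS X_0=BB_s^*$ and $\ip H{G^\circ}=\|X_0\|_\cS^2$, where $\|Z\|_\cS^2=\ip{\cS Z}Z$. By \eqref{UD}, $\cK D=\cS(X_0-U)$. Therefore
\begin{align*}
\re\ip HG=\re\ip{\cM X}Y&=\|U\|_\cS^2-\|D\|_\cS^2+2\re\ip{\cK D}U\\
&=\|X_0\|_\cS^2-\|U-X_0\|_\cS^2-\|D\|_\cS^2\ \le\ \ip H{G^\circ}.
\end{align*}
Together with \eqref{normdrop}, this proves (a).

(b) Conditions \eqref{wilson} now read
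\[
Y^*X=\Sigma^2,\qquad Y^*N_kX=\Sigma\hat N_k\Sigma,\qquad Y^*B=\Sigma\hat B,\qquad X^*B=\Sigma\hat C^* .
\]
The last two give $D^*B=-\Sigma B_a$. The product of a Hermitian and a skew-Hermitian matrix has imaginary trace, so the first two give
\begin{align*}
\re\ip{\cK U}D=-\tfrac12\re\ip{\cK X}Y
&=-\tfrac12\re\Big(\tr(\Sigma^2A_a)+\sum_k\tr(\Sigma\hat N_k\Sigma N_{k,a})\Big)\\
&=\tfrac12\sum_k\|\Sigma^{1/2}N_{k,a}\Sigma^{1/2}\|_F^2 .
\end{align*}
Pairing the second equation of \eqref{UD} with $D$ and taking real parts, we obtain
\[
\|D\|_\cS^2+\tfrac12\sum_k\|\Sigma^{1/2}N_{k,a}\Sigma^{1/2}\|_F^2+\tr(B_a^*\Sigma B_a)=0 .
\]
Thus $X=Y$. For $V=X\Sigma^{-1}$, the optimality conditions say that $V^*V=I$, $V^*AV=\hat A$, $V^*N_kV=\hat N_k$ and $V^*B=\hat B=\hat C^*$.
\end{proof}

We record a consequence. At a stationary model put $Z=V\Sigma V^*$ and $\Lambda=\cL(P-Z)$. Then $\cL(Z)V=\cM(X)=BB^*V$. Stationarity under scaling of $G$ gives $J(G)=\|H\|^2-\|G\|^2$. With Lemma \ref{gal}(a), this shows
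\begin{equation}\label{resid}
\Lambda=\Lambda^*,\qquad \Lambda V=0,\qquad J(G)=\|P-Z\|_\cL^2=\tr(\Lambda P).
\end{equation}

From now on all systems are linear. The stable models of order $r$ form an embedded submanifold of $\Htwo$ \cite[Theorem 4.1]{MBDG}. Near a real model $G$, restrict the realizations to the complexification of a real slice transversal to the similarity orbit. This gives a holomorphic chart $z\mapsto G(z)$, with $G(0)=G$, that is real for real $z$. After a real linear change of variables, the derivatives $\partial_iG(0)$ are orthonormal.

The next lemma is a multi-input form of the Jacobian formula in \cite{KLRV}. The expansion for complex $z$ is the classical one for the distance to a complex submanifold \cite{AF}.

\begin{lemma}\label{jac}
Let $H$ be real, and let $G$ be a real stationary model. In the chart above, the Jacobian of the real \IRKA\ iteration at $G$ is the real symmetric matrix $W$ with $W_{ij}=\ip{H-G}{\partial_i\partial_jG(0)}$. For complex $z$,
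\begin{equation}\label{taylor}
J(G(z))=J(G)+|z|^2-\re(z^TWz)+O(|z|^3).
\end{equation}
\end{lemma}

\begin{proof}
The matrix $Y^*X=\hat Q\hat P$ is invertible, so $T$ is smooth near $G$. Writing $T$ in the chart, \eqref{orth} says that $\ip{H-G(T(z))}{\partial_iG(z)}=0$ for real $z$. Differentiation at $0$ gives $T'(0)=W$. Formula \eqref{taylor} is the Taylor expansion of $J$, using $\ip{H-G}{\partial_iG(0)}=0$.
\end{proof}

Call a real stationary model of order $r$ \emph{nonrepelling} if $\|W\|_2\le1$. By \eqref{taylor}, the Hessian of $J$ at such a model is positive semidefinite in all \emph{complex} directions. We shall construct a system for which no real stationary model has this property.

\begin{lemma}\label{closed}
Let real \SSS\ realizations $H_j$ of fixed dimension converge to a stable realization of a system $H$ of order greater than $r$. If $G_j$ is nonrepelling for $H_j$, then a subsequence of the $G_j$ converges to a nonrepelling model for $H$.
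\end{lemma}

\begin{proof}
First consider any nonrepelling model $G$ of a real \SSS\ system, with $V,Z,\Lambda$ as in \eqref{resid}. Let $\sigma$ be the least eigenvalue of $\Sigma$, and let $v$ be a corresponding real unit eigenvector of $Z$. For a real unit vector $w$ with $V^Tw=0$, put
\[
Z_t=Z+\sigma\big((v+tw)(v+tw)^T-vv^T\big).
\]
Compression onto the range of $Z_t$ gives a smooth curve of models through $G$. By \eqref{taylor}, Lemma \ref{gal}(a) and \eqref{resid},
\[
J(G)-O(|t|^3)\le\|P-Z_t\|_\cL^2\le J(G)-2\sigma t^2w^T\Lambda w+2\sigma^2t^2\|\cL\|+O(|t|^3).
\]
Hence $\Lambda\preceq\sigma\|\cL\|I$, and so
\begin{equation}\label{lower}
J(G)\le\sigma\|\cL\|\tr P .
\end{equation}

By Theorem \ref{main1}(b), $G_j=(H_j)_{V_j}$. Along a subsequence $V_j\to V$, so $G_j\to H_V$. The errors tend to $\|H-H_V\|^2>0$. By \eqref{lower}, the Gramian of $H_V$ is nonsingular, so $H_V$ is minimal. Stationarity and the bound on the Jacobian pass to the limit by continuity.
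\end{proof}

Let $r=2\ell+1\ge3$ and $m=2$. Let $\cN$ be the manifold of complex \SSS\ models $\sum_{i=1}^rM_iu_i$, where $u_i(s)=1/(s+y_i)$, the $y_i>0$ are distinct, and each $M_i\succeq0$ has rank one. Recall that $\ip f{u_i}=f(y_i)$ for scalar $f$.

We begin with systems $H=hI_2$, where $h$ is real, scalar and \SSS. Suppose $g_+$ and $g_-$ are stationary \SSS\ models for $h$, of orders $\ell+1$ and $\ell$, with no common pole. Write $g_\pm=\sum_{i\in I_\pm}\phi_iu_i$. The function $J$ is constant on the two-dimensional sphere
\[
\cO=\{\,g_+(I-vv^*)+g_-vv^*:\ v\in\C^2,\ |v|=1\,\}\subset\cN .
\]
In an orthonormal basis $(v^\perp,v)$, the models near a point of $\cO$ have residues
\[
M_i=\begin{bmatrix}\phi_i&t_i\\ \bar t_i&|t_i|^2/\phi_i\end{bmatrix}\quad(i\in I_+),\qquad
M_i=\begin{bmatrix}|t_i|^2/\phi_i&t_i\\ \bar t_i&\phi_i\end{bmatrix}\quad(i\in I_-).
\]
Take as coordinates $t\in\C^r$ and the increment $p=(\Delta\phi,\Delta y)\in\R^{2r}$. Expanding the four entries of the error gives
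\begin{equation}\label{hess}
J=J|_\cO+a(p)+2b(t)+O\big((|p|+|t|)^3\big),\qquad
b(t)=\Big\|\sum_it_iu_i\Big\|^2-\sum_i\frac{e_i}{\phi_i}|t_i|^2 .
\end{equation}
Here $a$ is the sum of the second-order terms of the two scalar errors $\|h-g_\pm\|^2$, and $e_i=(h-g_\mp)(y_i)$ for $i\in I_\pm$. In particular, $\cO$ consists of critical points. Its tangent space is given by $p=0$ and $t\in\C t^0$, where $\sum_it_i^0u_i=g_+-g_-$. We call $\cO$ \emph{nondegenerate} if $a\succ0$, $b\succeq0$ and $\ker b=\C t^0$.

We use the standard Lyapunov--Schmidt reduction near a nondegenerate $\cO$. Let $J_\delta$ be a smooth family of functions on $\cN$ with $J_0=J$, and fix a thin tubular neighborhood of $\cO$. By the implicit function theorem, for small $\delta$ the restriction of $J_\delta$ to each fibre has exactly one critical point. The critical values define a function $\bar J_\delta$ on $\cO$, jointly smooth in $\delta$ and the base point. A critical point of $J_\delta$ with positive semidefinite Hessian lies over a point with the same properties for $\bar J_\delta$. If $J_\delta=J-2\delta\psi+\mathrm{const}(\delta)$ with $\psi=0$ on $\cO$, then
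\begin{equation}\label{LS}
\bar J_\delta=\mathrm{const}(\delta)-\delta^2\max_{p,t}\big(2\,d\psi(p,t)-a(p)-2b(t)\big)+O(\delta^3)
\quad\text{in }C^2(\cO).
\end{equation}

\begin{lemma}\label{sphere}
There are $h$ of order $2r$ and $g_\pm$ as above such that $\cO$ is nondegenerate and contains every nonrepelling model for $hI_2$.
\end{lemma}

\begin{proof}
We first treat $h_0(s)=\sum_{i=1}^{\ell+1}1/(s+x_i)$, where $x_i=1+\varepsilon i$ and $\varepsilon>0$ is small.

\emph{The scalar problem.} A stationary model of order $\ell$ for $h_0$ is a compression, so its poles are $-1-\varepsilon\xi_j$ with $\xi\in[1,\ell+1]^\ell$. For such poles, \IRKA\ compresses onto the vectors with entries
\[
\frac{\chi(i)}{\prod_j(2+\varepsilon i+\varepsilon\xi_j)},\qquad \chi\text{ a polynomial of degree less than }\ell .
\]
The new $\xi_j$ are thus the ordered zeros of the orthogonal polynomial of degree $\ell$ for the weights $\prod_j(2+\varepsilon i+\varepsilon\xi_j)^{-2}$ at the nodes $i=1,\dots,\ell+1$. These zeros are simple and strictly interlace the nodes. They depend smoothly on $(\varepsilon,\xi)$ and are independent of $\xi$ at $\varepsilon=0$.

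For small $\varepsilon$ this map is therefore a contraction of the cube, and there is exactly one stationary model $g_0$ of order $\ell$. It has no pole in common with $h_0$. The scalar step depends only on the poles, so the nonzero eigenvalues of $W$ are those of the Jacobian of the contraction. By \eqref{taylor}, the Hessian at $g_0$ is positive definite.

\emph{The stationary models for $h_0I_2$.} All minors of the Cauchy matrix $P_0=[1/(x_i+x_j)]$ are positive. If $\Gamma$ is a positive diagonal matrix, the same is true of $\Gamma^{-1}P_0$, which consequently has simple eigenvalues \cite{GK}. Thus
\begin{equation}\label{simple}
\dim\ker(P_0-\Gamma)\le1 .
\end{equation}
Realize $h_0I_2$ in dimension $r+1$ by $A=-\diag(x_i)\otimes I_2$ and $B=\mathbf 1\otimes I_2$, so that $P=P_0\otimes I_2$. Let $G$ be a complex stationary model of order $r$. By Theorem \ref{main1}(b) it is a compression $H_V$. By \eqref{resid} and $J(G)>0$, we have $\Lambda=ww^*$ for a nonzero vector $w$ with $V^*w=0$. Split $w$ into blocks $w_i\in\C^2$. Since $Zw=0$, we have $Pw=\cL^{-1}(ww^*)w$, that is,
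\[
\sum_j\frac{w_j}{x_i+x_j}=w_i\sum_j\frac{|w_j|^2}{x_i+x_j}\qquad(i=1,\dots,\ell+1).
\]
By \eqref{simple}, $w=w^0\otimes v$ with $w^0$ real and $|v|=1$. Hence $G=h_0(I-vv^*)+g\,vv^*$, where $g$ has order $\ell$ and is stationary for $h_0$. So $g=g_0$. Every stationary model of order $r$ thus lies on the sphere $\cO_0$ built from $g_+=h_0$ and $g_-=g_0$.

\emph{Nondegeneracy.} By Lemma \ref{gal}(b), $\cO_0$ consists of global minimizers, so $b\succeq0$. The form $a$ is positive definite: its $g_+$ block is a Gram form, and its $g_-$ block was treated above. Here $e_i=0$ on $I_-$, while $e_i>0$ on $I_+$ by Proposition \ref{scalar}. Minimizing $b$ over the $t_j$ with $j\in I_-$ projects out the corresponding $u_j$. This leaves the Schur complement
\[
\Big[\frac{\beta_i\beta_j}{x_i+x_j}\Big]-\diag(e_i),\qquad
\beta_i=\prod_{j\in I_-}\frac{x_i-y_j}{x_i+y_j}\ne0 .
\]
Its kernel has dimension at most one by \eqref{simple}. Hence $\cO_0$ is nondegenerate.

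\emph{Raising the order.} Put $h=h_0+\eta h_1$, where $h_1$ is a real scalar \SSS\ system with $2r-\ell-1$ new poles. For small $\eta>0$, the nondegenerate stationary models $h_0$ and $g_0$ continue to stationary models $g_+$ and $g_-$ for $h$. Their sphere $\cO$ is $C^1$-close to $\cO_0$ and is nondegenerate. It meets every fibre of the tubular neighborhood of $\cO_0$, so it contains all critical points in that neighborhood. For small $\eta$, every nonrepelling model for $hI_2$ lies in the neighborhood, by Theorem \ref{main1}(b) and Lemma \ref{closed}.
\end{proof}

The real models in $\cO$ form a great circle. We now find a \emph{real} perturbation of $hI_2$ that favors the two points of $\cO$ farthest from this circle. The construction is modeled on the spin-flop effect, in which an antiferromagnet turns perpendicular to an applied field.

\begin{lemma}\label{flop}
Let $h$ be as in Lemma \ref{sphere}. There are real \SSS\ realizations $H_\delta$ of dimension $4r$, converging to a realization of $hI_2$ as $\delta\to0$, that have no nonrepelling model for small $\delta>0$.
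\end{lemma}

\begin{proof}
Let
\[
E_1=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad
E_2=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad
E_3=\begin{bmatrix}0&-\mathrm i\\ \mathrm i&0\end{bmatrix}.
\]
Identify $\cO$ with the unit sphere of $\R^3$ through $I-2vv^*=\sum_j\nu_jE_j$. The real models are those with $\nu_3=0$. Put
\[
H_\delta=hI_2+\delta F,\qquad F=f_1E_1+f_2E_2,
\]
where $f_1,f_2$ are real linear combinations of the $2r$ partial fractions of $h$. For small $\delta$ all residues of $H_\delta$ are positive definite. Their square roots give the required realizations.

A nonzero combination of these partial fractions has at most $2r-1$ zeros. We may therefore prescribe the values and derivatives of $f_j$ at $y_1,\dots,y_r$ freely. Choose the two vectors $(f_j(y_i))_i\in\R^r$ linearly independent and orthogonal to $t^0$. This is possible because $r\ge3$. The derivatives will be fixed below.

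The error for $H_\delta$ is $J-2\delta\psi+\mathrm{const}(\delta)$ with $\psi(G)=\ip FG$, which is real on $\cN$. In the basis $(v^\perp,v)$, the matrix $E_j$ has diagonal entries $\nu_j,-\nu_j$ and some upper right entry $c_j$. The relations $E_j^2=I$ and $E_1E_2+E_2E_1=0$ give
\begin{equation}\label{cliff}
\nu_j^2+|c_j|^2=1,\qquad \nu_1\nu_2+\re(c_1\bar c_2)=0 .
\end{equation}
Write $f=\nu_1f_1+\nu_2f_2$ and $\tilde f=c_1f_1+c_2f_2$. On $\cO$ we have $\psi=\ip f{g_+-g_-}=0$, and
\[
d\psi(p,t)=\lambda_f(p)+2\re\sum_i\bar t_i\tilde f(y_i),\qquad
\lambda_f(p)=\sum_i\pm\big(f(y_i)\Delta\phi_i+\phi_if'(y_i)\Delta y_i\big),
\]
with the sign $\pm$ for $i\in I_\pm$. Define
\[
a^\vee(f)=\max_p\big(2\lambda_f(p)-a(p)\big),\qquad
b^\vee(f)=\max_t\Big(2\re\sum_i\bar t_if(y_i)-b(t)\Big).
\]
On the complex span of $f_1,f_2$ the second maximum is finite, since the linear term vanishes on $\ker b$. It is a Hermitian form with real coefficients. By \eqref{cliff},
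\[
b^\vee(\tilde f)=b^\vee(f_1)+b^\vee(f_2)-b^\vee(f).
\]
The maximum in \eqref{LS} equals $a^\vee(f)+2b^\vee(\tilde f)$, so
\begin{equation}\label{eff}
\bar J_\delta=\mathrm{const}(\delta)+\delta^2\Omega(\nu_1,\nu_2)+O(\delta^3),\qquad
\Omega(\nu_1,\nu_2)=2b^\vee(f)-a^\vee(f).
\end{equation}

We now fix the derivatives. Maximize $2\lambda_{f_j}-a$ over $\Delta\phi$ with $\Delta y=0$; this involves only the values of $f_j$. Choose the $f_j'(y_i)$ so that the gradient in $\Delta y$ also vanishes at that maximizer. By linearity, the maximum defining $a^\vee(f)$ is then attained with $\Delta y=0$ for every $\nu$. With the poles held fixed, $a$ is a Gram form. Therefore
\[
a^\vee(f)=\|\Pi_+f\|^2+\|\Pi_-f\|^2\le2\|\Pi f\|^2,
\]
where $\Pi_\pm$ is the orthogonal projector onto the span of $\{u_i:i\in I_\pm\}$, and $\Pi$ is the one onto the span of all $u_i$.

If $(\nu_1,\nu_2)\ne0$, then $\Pi f\ne0$. All $e_i$ are positive by Proposition \ref{scalar}. Taking for $t$ the coefficients of $\Pi f$ and using \eqref{hess}, we get $b^\vee(f)>\|\Pi f\|^2$. So $\Omega$ is a positive definite quadratic form in $(\nu_1,\nu_2)$.

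Suppose that nonrepelling models exist along a sequence $\delta\to0$. They are \SSS\ by Theorem \ref{main1}(b). By Lemmas \ref{closed} and \ref{sphere}, a subsequence converges in $\cN$ to a real point $\nu$ of $\cO$. By \eqref{eff}, $\nu$ is a critical point of $\Omega$ on the sphere, with positive semidefinite Hessian. For a quadratic form on a sphere, such a point is an eigenvector for the least eigenvalue. Thus $\nu=(0,0,\pm1)$, which is not a real model.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main2}]
(a) Take $H_\delta$ from Lemma \ref{flop}, and pad its realization to dimension $n$ with stable unreachable states. By Lemma \ref{closed}, no real \SSS\ system in a small neighborhood has a nonrepelling model. So $\|W\|_2>1$ at every real stable fixed point of order $r$. At a real local minimizer, \eqref{taylor} with real $z$ gives $W\preceq I$, so $W$ has an eigenvalue below $-1$. Real global minimizers exist and have order $r$ by Lemma \ref{gal}(b).

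(b) We adapt the usual argument for avoidance of unstable fixed points \cite{Lee}. Some care is needed because $T$ ignores the scaling of the residues and so is nowhere locally invertible.

Let $\mathcal R$ be the set of real models of order $r$, stable or not, whose poles are simple and whose residues $R$ all have $R_{11}\ne0$. It has full measure. For $G\in\mathcal R$, let $\pi(G)\in\R^{3r}$ list the coefficients of three polynomials: the monic denominator, and the two polynomials of degree less than $r$ that take the values $R_{12}/R_{11}$ and $R_{21}/R_{11}$ at the poles. The map $\pi$ is a submersion. It encodes the shifts and tangential directions, so $T=\iota\circ\pi$ for some map $\iota$. A companion realization shows that $\iota$ is rational. Hence $\tau=\pi\circ\iota$ is a rational map of $\R^{3r}$.

We claim that $\det\tau'\not\equiv0$. First let $H=hI_2$, and let $G\in\cO\cap\mathcal R$ correspond to $v=(1,1)^T/\sqrt2$. The matrix $W$ is the Hessian of $\tilde G\mapsto\ip{H-G}{\tilde G}$ at its critical point $G$, so its rank does not depend on the coordinates. In the basis $(v^\perp,v)$, write the residues of a nearby real model as $\phi_i(1,\alpha_i)^T(1,\gamma_i)$ for $i\in I_+$ and as $\phi_i(\alpha_i,1)^T(\gamma_i,1)$ for $i\in I_-$. With $g_\pm$ held fixed, the function becomes
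\[
\sum_i\phi_i\big((h-g_\pm)(y_i)+\alpha_i\gamma_i(h-g_\mp)(y_i)\big).
\]
By Proposition \ref{scalar}, each summand has a Hessian of rank three in $(\phi_i,y_i,\alpha_i,\gamma_i)$. So the symmetric matrix $W=\iota'\pi'$ has $3r$ nonzero eigenvalues, and $\tau'=\pi'\iota'$ is invertible at $\pi(G)$. This persists for nearby $H$. The claim follows once $\delta$ and the neighborhood in (a) are small enough.

Thus $\tau$ is a local diffeomorphism off a proper algebraic set, and preimages of null sets under $\tau$ are null. In particular, for almost every start all iterates are defined and lie in $\mathcal R$.

Let $G_*$ be a real stable fixed point of order $r$. Split its chart orthogonally into the spectral subspace of $W$ for eigenvalues of modulus greater than one, which is nonzero by (a), and its complement. Write vectors accordingly as $(z_u,z_c)$. On a small ball $\mathcal U$ about $G_*$, the map $T-W$ has a small Lipschitz constant. If the difference of two points of $\mathcal U$ satisfies $|z_u|\ge|z_c|$, then so does the difference of their images, and $|z_u|$ grows by a fixed factor greater than one. Hence the Borel set
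\[
S=\{G\in\mathcal U:\ T^j(G)\in\mathcal U\text{ for all }j\ge1\}
\]
meets each plane $z_c=\mathrm{const}$ at most once, and is null. For $G\in\mathcal U\cap\mathcal R$, membership in $S$ depends only on $\pi(G)$. Since $\pi$ is a submersion, Fubini's theorem shows that $\pi(S\cap\mathcal R)$ is null as well.

Countably many such balls cover the real stable fixed points of order $r$. Suppose the iterates from $G_0$ lie in $\mathcal R$ and converge to a stable model of order $r$. Passing to the limit in \eqref{orth} shows that this model is stationary, hence a fixed point. Some iterate therefore belongs to one of the countably many sets $S$, so $\pi(G_0)\in\tau^{-j}(\pi(S\cap\mathcal R))$ for some $j$. These sets are null, and so are their preimages under $\pi$.
\end{proof}

\end{document}
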